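# A Covering Proof of Stable Kernel Recovery in Short-and-sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind deconvolution with an $\ell_1$ penalty on the signal and a squared $\ell_2$ penalty on the kernel is a non-convex problem. Wang, Li and Ji proved that its global minimizers nevertheless recover a short non-negative kernel stably, provided the signal is close to a train of well-separated spikes. This paper gives a simpler proof of their theorem, with the same constants. However the blurred train is written as a sum of short one-signed pulses, each blurred spike is covered by a group of pulses that no other spike uses. The theorem follows from this observation and the inequality of arithmetic and geometric means. The proof needs no case distinction and no a priori bound on the estimated kernel, and it removes the smallness assumption of the original statement. The two noise-free theorems of the same paper are also proved.

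**Key words.** Blind deconvolution, $\ell_1$ regularization, short-and-sparse structure, separation

**AMS subject classifications.** 68U10, 94A08

## 1. Introduction

A blurred and noisy recording of a signal $x_0\in\mathbb R^n$ is commonly described by

$$b=a_0\otimes x_0+e,\qquad \|e\|_1\le\epsilon, \tag{1.1}$$

where $a_0$ is the blur kernel, $e$ is the noise and $\otimes$ is circular convolution. Blind deconvolution asks for $a_0$ and $x_0$ given only $b$. In the *short-and-sparse* (SaS) setting, $x_0$ has few significant entries and $a_0$ has a length $k$ much smaller than $n$. For optical blur, $a_0$ belongs to

$$\Omega=\{a\in\mathbb R^n \mid a\ge0,\ \|a\|_1=1,\ \operatorname{supp}(a)\subseteq\{0,\dots,k-1\}\}.$$

Wang, Li and Ji [7] studied the model

$$\min_{a\in\Omega,\ x\in\mathbb R^n} J(a,x):=\|x\|_1+\nu\|a\|_2^2\quad\text{subject to}\quad \|a\otimes x-b\|_1\le\epsilon. \tag{1.2}$$

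Their main theorem [7, Theorem 1.5] bounds the kernel error of a global minimizer in terms of the noise level and the distance from $x_0$ to a well-separated signal. It is the basis of their region selection method for image deblurring. The aim of this paper is a short, self-contained proof of that theorem.

**Notations.** Throughout, $1\le k\le n$, $a_0\in\Omega$, $x_0\ne0$, and (1.1) holds. In particular, $(a_0,x_0)$ is feasible for (1.2). We put

$$\nu_0=\frac{\|x_0\|_1}{2\|a_0\|_2^2}.$$

Indices are read modulo $n$, and distances between indices are cyclic. The *window* at $j$ is $W_j=\{j,\dots,j+k-1\}$. The shift $\mathcal S_i$ is defined by $\mathcal S_i(v)[l]=v[l-i]$, so that

$$a\otimes x=\sum_i x[i]\,\mathcal S_i(a). \tag{1.3}$$

The Dirac kernel is $\delta=[1,0,\dots,0]\in\Omega$. Absolute values of vectors and inequalities between vectors are entrywise.

**Organization.** Section 1.1 discusses earlier work and Section 1.2 states the theorems. Section 2 begins with the covering lemma. Section 2.1 treats noise-free data, and Section 2.2, which does not depend on Section 2.1, proves the main theorem. Section 3 concludes.

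### 1.1. Related works

A sparsity penalty alone tends to prefer the no-blur pair $(\delta,b)$ to the truth; see Levin *et al.* [5] and Benichoux *et al.* [1]. Zhang *et al.* [8] and Jin *et al.* [4] counter this by fixing the $\ell_2$ norm of the kernel, which amounts to penalizing the scale-invariant product $\|a\|_2\|x\|_1$. The same product appears below. Passing from a sum of penalties to a product by the inequality of arithmetic and geometric means (AM–GM) is a standard device, familiar from matrix factorization [6].

Separation of spikes is also a common hypothesis in other settings. Bernstein and Fernandez-Granda [2] use it to construct dual certificates when the kernel is known. Debarnot and Weiss [3] use isolated spikes to identify an operator in a known subspace. Neither result concerns the model (1.2).

The closest work is [7] itself, which contains the only earlier proof of the main theorem known to us. That proof has two stages.

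1. In [7, Lemma 2.3], the constraint is tested against $a_0\otimes\operatorname{sign}(y)$, where $y$ is the separated approximation of $x_0$. This gives the desired bound multiplied by a quotient that depends on the unknown minimizer $(a^*,x^*)$.
2. In [7, Lemma 2.4], the quotient is shown to be at least one, separately for $\|a^*\|_2\ge\|a_0\|_2$ and $\|a^*\|_2\le\|a_0\|_2$. The first case uses a second stability estimate, bounding $\|x^*\|_1$ below and $\|a^*\|_2$ above, together with a smallness assumption on the errors.

Here an entrywise covering replaces the test vector. It exploits the same geometry, and its consequence (2.7) corresponds to an intermediate estimate in the proof of [7, Lemma 2.3]. We then use optimality only to bound the product $\|a^*\|_2\|x^*\|_1$. The quotient never arises, so the second stability estimate, the two cases and the smallness assumption are not needed. No result of the cited papers is used in our proofs.

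### 1.2. Main results

The three theorems below are due to Wang, Li and Ji and are numbered as in [7]. Differences from their statements are pointed out as they occur. The quality of an estimated kernel is measured by its correlation with the truth up to a cyclic shift:

$$C(a_0,a)=\max_{i}\frac{|\langle a_0,\mathcal S_i(a)\rangle|}{\|a_0\|_2\|a\|_2}. \tag{1.4}$$

**Definition 1.1.** A signal is *$d$-separable* if any two distinct indices in its support are at distance at least $d$.

**Theorem 1.2 (Optimality of the truth).** *Let $\epsilon=0$ and $0<\nu\le\nu_0$. If $x_0$ is $k$-separable, then $(a_0,x_0)$ is a global minimizer of (1.2).*

Uniqueness requires more room between spikes of equal sign.

**Definition 1.3.** A signal is *signed $2k$-separable* if it is $k$-separable and its positive and negative parts are both $2k$-separable.

**Theorem 1.4 (Uniqueness up to a shift).** *Let $\epsilon=0$ and $0<\nu\le\nu_0$, and let $x_0$ be signed $2k$-separable. Suppose that the $n$ shifts of $a_0$ are distinct, which is automatic when $n\ge2k-1$. Then the global minimizers of (1.2) are exactly the pairs*

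$$(\mathcal S_\tau(a_0),\mathcal S_{-\tau}(x_0)),\qquad |\tau|<k,\quad \mathcal S_\tau(a_0)\in\Omega.$$

The condition on the shifts is implicit in the SaS setting of [7]. Example 2.2 shows that the conclusion fails whenever this condition does. The main theorem needs no such condition.

**Theorem 1.5 (Stable recovery of the kernel).** *Write $x_0=y+\Delta$ with $y$ signed $2k$-separable. Every global minimizer $(a^*,x^*)$ of (1.2) with $\nu=\nu_0$ satisfies*

$$C(a_0,a^*)\ \ge\ \eta:=1-2\frac{\|\Delta\|_1}{\|x_0\|_1}-\frac{\|a_0\|_\infty}{\|a_0\|_2^2}\,\frac{2\epsilon}{\|x_0\|_1}.$$

In [7] this bound is proved under the further assumptions $y\neq0$ and $(\|\Delta\|_1+\epsilon)/\|x_0\|_1<0.21$.

*Remark* 1.6. The maximum in (1.4) runs over all cyclic shifts, as it does in the proof of [7, Lemma 2.3]. The range $0\le i\le k$ printed in [7, (1.7)] has to be read in this way. Indeed, take $k=2$, $n\ge4$, $a_0=x_0=\delta$ and $\epsilon=0$. Then $(\mathcal S_1(\delta),\mathcal S_{-1}(\delta))$ is a global minimizer, but the shifts $i=0,1,2$ all give correlation zero.

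## 2. Main body

The proofs rest on one numerical inequality and one lemma. For a pair $(a,x)$, put

$$s=\frac{\|x\|_1}{\|x_0\|_1},\qquad t=\frac{\|a\|_2}{\|a_0\|_2},\qquad\text{so that}\qquad J(a,x)=\frac{\|x_0\|_1}{2}\Big(2s+\frac{\nu}{\nu_0}t^2\Big). \tag{2.1}$$

The true pair has $s=t=1$. AM–GM for the three numbers $s,s,t^2$ gives

$$2s+t^2\le3\quad\Longrightarrow\quad st\le1,\ \text{ with equality only if } s=t=1. \tag{2.2}$$

Call a non-zero vector a *pulse* if it is supported in some window and its non-zero entries all have the same sign. For $a\in\Omega$, every non-zero term of (1.3) is a pulse.

**Lemma 2.1 (Covering).** *Let $y$ be signed $2k$-separable, and let $a_0\otimes y=\sum_r u_r$ be a finite sum of pulses. For $j\in\operatorname{supp}(y)$, let $R_j$ be the set of $r$ such that $u_r$ has the sign of $y[j]$ and its support meets $W_j$. Then the sets $R_j$ are pairwise disjoint, and*

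$$|y[j]|\,\mathcal S_j(a_0)\le\sum_{r\in R_j}|u_r|. \tag{2.3}$$

*Proof.* A pulse supported in $W_i$ can meet $W_j$ only if $j$ is within distance $k-1$ of $i$. Two spikes of equal sign are at least $2k$ apart, so they cannot both have this property. Hence the $R_j$ are disjoint.

Outside $W_j$, the left side of (2.3) vanishes. On $W_j$, it equals $\operatorname{sign}(y[j])\sum_r u_r$, because $y$ is $k$-separable. The terms with $r\notin R_j$ are non-positive there, and dropping them gives (2.3). ∎

### 2.1. Model (1.2) with noise-free measurement

The first proof uses an unsigned version of the test vector of [7].

*Proof of Theorem 1.2.* Let $(a,x)$ be feasible with $J(a,x)\le J(a_0,x_0)$. By (2.1), it suffices to show that $s=t=1$. The windows at the spikes of $x_0$ are disjoint, so

$$a_0\otimes|x_0|=|b|\le a\otimes|x|. \tag{2.4}$$

Summing the entries gives $s\ge1$. By (2.1) and $\nu\le\nu_0$, we then have $t^2-1\le-2(s-1)\nu_0/\nu\le-2(s-1)$. Thus $2s+t^2\le3$.

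Let $w=\sum_{j\in\operatorname{supp}(x_0)}\mathcal S_j(a_0)$. The copies in $w$ of any one entry of $a_0$ are at least $k$ apart, so the restriction of $w$ to any window has $\ell_2$ norm at most $\|a_0\|_2$. Pairing (2.4) with $w$ and using the Cauchy–Schwarz inequality gives

$$\|a_0\|_2^2\|x_0\|_1\le\sum_i|x[i]|\,\langle w,\mathcal S_i(a)\rangle\le\|a_0\|_2\|a\|_2\|x\|_1 .$$

Hence $st\ge1$, and (2.2) yields $s=t=1$. ∎

*Proof of Theorem 1.4.* The listed pairs are feasible and have the same cost as the true pair, so they are global minimizers by Theorem 1.2.

Conversely, let $(a,x)$ be a global minimizer. The preceding proof shows that $s=t=1$. Lemma 2.1, applied to $a_0\otimes x_0=\sum_{i\in\operatorname{supp}(x)}x[i]\mathcal S_i(a)$, gives

$$|x_0[j]|\,\mathcal S_j(a_0)\le\sum_{i\in R_j}|x[i]|\,\mathcal S_i(a),\qquad j\in\operatorname{supp}(x_0). \tag{2.5}$$

Summed over all entries and all $j$, the left sides give $\|x_0\|_1$, and the right sides give at most $\|x\|_1=\|x_0\|_1$. So equality holds in (2.5), and the $R_j$ partition $\operatorname{supp}(x)$.

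Thus $\mathcal S_j(a_0)$ is a convex combination, with positive weights, of the vectors $\mathcal S_i(a)$, $i\in R_j$. Since $t=1$, these vectors have the same $\ell_2$ norm as $\mathcal S_j(a_0)$. By strict convexity of the Euclidean ball, they all equal $\mathcal S_j(a_0)$. In particular $a=\mathcal S_\tau(a_0)$ for some $\tau$, and we may take $|\tau|<k$ because both kernels are supported in $W_0$. The shifts of $a_0$ are distinct, so $R_j=\{j-\tau\}$. Equality in (2.5) and the sign condition defining $R_j$ give $x[j-\tau]=x_0[j]$. Hence $x=\mathcal S_{-\tau}(x_0)$.

Finally, if two shifts of $a_0$ coincide, then $a_0$ has a period $p\le n/2$ dividing $n$. Its support then contains an index in $\{n-p,\dots,n-1\}$, so $k-1\ge n/2$. This is impossible when $n\ge2k-1$. ∎

**Example 2.2 (Necessity of distinct shifts).** Suppose that $\mathcal S_l(a_0)=a_0$ with $l\not\equiv0 \pmod n$, as happens for $n=k=2$ and $a_0=[1/2,1/2]$. Then $n\le2k-2$, so a $k$-separable $x_0$ has a single spike. The pair $\big(a_0,\tfrac12(x_0+\mathcal S_l(x_0))\big)$ has the same convolution and the same cost as the true pair, but its signal has two spikes.

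### 2.2. Model (1.2) with approximate separation and noisy measurement

*Proof of Theorem 1.5.* Let $s,t$ be the ratios (2.1) for $(a^*,x^*)$, and put $z=a^*\otimes x^*-a_0\otimes x_0$. Both pairs are feasible, so $\|z\|_1\le2\epsilon$. We have

$$a_0\otimes y=a^*\otimes x^*-a_0\otimes\Delta-\delta\otimes z, \tag{2.6}$$

and (1.3) expands the right side into a sum of pulses. Lemma 2.1 therefore applies.

For $u\ge0$, let $M(u)=\max_i\langle a_0,\mathcal S_i(u)\rangle$. This function is non-negative, monotone, subadditive, positively homogeneous and shift invariant. Apply it to (2.3) and sum over $j$. No pulse is counted twice, so

$$M(a_0)\|y\|_1\le M(a^*)\|x^*\|_1+M(a_0)\|\Delta\|_1+M(\delta)\|z\|_1. \tag{2.7}$$

Here

$$M(a_0)=\|a_0\|_2^2,\qquad M(a^*)=C(a_0,a^*)\|a_0\|_2\|a^*\|_2,\qquad M(\delta)=\|a_0\|_\infty .$$

Dividing (2.7) by $\|a_0\|_2^2\|x_0\|_1$ and using $\|y\|_1\ge\|x_0\|_1-\|\Delta\|_1$, we obtain

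$$\eta\le C(a_0,a^*)\,st. \tag{2.8}$$

Since $\nu=\nu_0$, the inequality $J(a^*,x^*)\le J(a_0,x_0)$ reads $2s+t^2\le3$. By (2.2), $st\le1$, and the theorem follows. ∎

*Remark* 2.3. Inequality (2.8) uses only feasibility, so it also covers inexact minimizers. For $\nu=\nu_0$, AM–GM gives $st\le\big(J(a,x)/J(a_0,x_0)\big)^{3/2}$. Hence every feasible pair satisfies

$$C(a_0,a)\ge\eta\left(\frac{J(a_0,x_0)}{J(a,x)}\right)^{3/2}.$$

*Remark* 2.4. The weight $\nu_0$ depends on the unknown pair, but it need not be known exactly. Let $\nu=\theta\nu_0$ with any $\theta>0$. A global minimizer has $2s+\theta t^2\le2+\theta$, so (2.8) and AM–GM for $s,s,\theta t^2$ give

$$C(a_0,a^*)\ge\eta\,\sqrt{\frac{27\,\theta}{(2+\theta)^3}}.$$

The square root exceeds $0.91$ for $1/2\le\theta\le2$.

## 3. Conclusion

The stability theorem of Wang, Li and Ji follows from two elementary facts. Separated spikes are covered by disjoint groups of pulses, and at the weight $\nu_0$ a minimizer cannot have a larger product $\|a\|_2\|x\|_1$ than the truth. The correlation, the approximation error and the noise in the final bound correspond to the three kernels $a^*$, $a_0$ and $\delta$ in (2.6). The argument requires no smallness assumption, and it extends to inexact minimizers and to every positive weight.
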